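\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mA}{\bm{A}}\newcommand{\mB}{\bm{B}}\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}\newcommand{\mK}{\bm{K}}\newcommand{\mM}{\bm{M}}
\newcommand{\mR}{\bm{R}}\newcommand{\mS}{\bm{S}}
\newcommand{\vb}{\bm{b}}\newcommand{\vc}{\bm{c}}\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}\newcommand{\vh}{\bm{h}}\newcommand{\vr}{\bm{r}}
\newcommand{\vv}{\bm{v}}\newcommand{\vx}{\bm{x}}\newcommand{\vy}{\bm{y}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Local Monte Carlo Method for All Nonsingular Sparse Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
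We consider Monte Carlo estimation for the linear system $\vx=\mH\vx+\vb$. The
multi-way random walk of Wu and Gleich requires $\rho(\mH^+)<1$, where $\mH^+$ is
the entrywise absolute value, and it requires preprocessing of the whole matrix.
We remove both requirements. Our walk is unbiased and has finite variance whenever
$\mI-\mH$ is nonsingular, and its cost is bounded in terms of the sparsity and the
infinity-norm condition number, independently of the dimension. A refinement
converges faster than the Monte Carlo rate, with an exponent that no algorithm can
improve. We also find the price of weakening $\rho(\mH^+)<1$ to $\rho(\mH)<1$. For
$d$-sparse matrices with $\norm{\mH^k}\le Ce^{-k/\tau}$, the logarithm of the
optimal number of queries for accuracy $\epsilon$ is asymptotic to
$\sqrt{2\tau\ln d\,\ln C\,\ln(1/\epsilon)}$ when $1\ll\ln(1/\epsilon)\ll\tau$.
\end{abstract}

\section{Introduction}
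Random walk solvers~\cite{forsythe,wasow} are attractive when a linear system is
very large and only a few numbers are wanted from its solution. The walks can run
in parallel, and each one reads only the equations it visits, so the cost need not
grow with the dimension. Their weakness is that they converge for a narrow class
of matrices. This paper shows how far that class can be enlarged, and at what cost.

\subsection{The standard and multi-way Monte Carlo methods}
We want to estimate $\langle\vh,\vx\rangle$, where
\[
\vx=\mH\vx+\vb,\qquad \mH\in\mathbb{R}^{n\times n}.
\]
Write $\mA=\mI-\mH$, and let $\norm{\cdot}$ be the infinity norm. The standard
method samples the terms of the Neumann series $\sum_\ell\mH^\ell\vb$ along a
Markov chain. With the usual transition probabilities, its variance is finite if
$\norm{\mH}<1$.

Wu and Gleich~\cite{wu} let the chain cycle through $m$ transition matrices. Their
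main theorem says that the matrix governing the second moment can be given norm
below one, for some $m$, if and only if $\rho(\mH^+)<1$. Their transition matrices
take $m$ passes over $\mH$ to build, and they ask for a purely local method.

\subsection{Our Contributions}
We measure locality by counting queries. A \emph{query} at $j$ returns $b_j$ and
the nonzero entries of row $j$ and column $j$ of $\mH$. For a class $\mathcal{C}$
of systems of arbitrary dimension, let $Q(\mathcal{C},\epsilon)$ be the infimum of
the worst-case expected number of queries, over all adaptive randomized algorithms
that take $n$ and $i$ and return $\hat x_i$ with
\[
\E[(\hat x_i-x_i)^2]\le\epsilon^2\norm{\vx}^2
\quad\text{for every system in }\mathcal{C}.
\]
Let $\mathcal{S}(\Delta,\kappa)$ be the class of nonsingular systems in which each
equation of $\mA\vx=\vb$ shares an unknown with at most $\Delta$ other equations,
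and Skeel's condition number~\cite{skeel}
\[
\kappa(\mA)=\norm{(\mA^{-1})^+\mA^+}\le\norm{\mA^{-1}}\,\norm{\mA}
\]
is at most $\kappa$. Throughout, $\Delta\ge3$, $D=\Delta-1$ and
$q=(\kappa-1)/(\kappa+1)$. We prove three main results.

\begin{enumerate}
\item \emph{No spectral condition and no global work}
(Theorem~\ref{the_main}). We give a walk that works if and only if $\mI-\mH$ is
nonsingular. It is unbiased, its variance is at most
$2\norm{\vh}_1^2\norm{\vx}^2$, and it visits at most two states on average. At
each state it reads a neighborhood of radius at most $\lceil\kappa\rceil$. It does
not need to know $\kappa$.

\item \emph{The optimal rate} (Theorem~\ref{the_rate}). For fixed $\Delta$ and
$\kappa>1$,
\[
Q(\mathcal{S}(\Delta,\kappa),\epsilon)=\Theta(\epsilon^{-\alpha}),\qquad
\alpha=\frac{2\ln D}{\ln D+2\ln(1/q)}<2 .
\]

\item \emph{The price of cancellation} (Theorem~\ref{the_neumann}). Suppose that
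$\mH$ has at most $d$ nonzeros in each row and column, and that
$\norm{\mH^k}\le Ce^{-k/\tau}$ for all $k$. This is the quantitative form of
$\rho(\mH)<1$. For fixed $d\ge2$ and $C>1$, as $\epsilon\to0$ with
$\ln(1/\epsilon)=o(\tau)$, the optimal number of queries is
\[
\exp\Big((1+o(1))\sqrt{2\tau\ln d\,\ln C\,\ln(1/\epsilon)}\Big).
\]
Under the same hypothesis on $\mH^+$, $O(\tau^2/\epsilon^2)$ queries suffice.
\end{enumerate}

Any one nonsingular system can be solved by reading all of it, so the substance of
these bounds is that they do not involve $n$. A step of our walk has cost
polynomial in $\kappa$ on a grid of fixed dimension. On general sparsity patterns
it can cost $\Delta^{O(\kappa)}$ queries, and Theorem~\ref{the_kappa} shows that
this growth is unavoidable. All results assume exact arithmetic.

\subsection{Related Work}
Earlier work falls into two groups. The first studies the convergence of random
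walk estimators. Ji, Mascagni and Li~\cite{ji} show that $\rho(\mH)<1$ does not
guarantee any transition matrix with finite variance. Medvedev and
Mikhailov~\cite{medvedev} control the variance by branching the walk. This is
local, but the population is governed by $\mH^+$. Benzi et al.~\cite{benzi} give
sufficient conditions for convergence and test sparse approximate inverse
preconditioners. Our transitions can be viewed as an adaptive sparse approximate
inverse~\cite{grote} computed on demand, or as an algebraic walk on
spheres~\cite{muller}. The estimate that bounds their radius adapts the decay
arguments of Demko~\cite{demko} and de Boor~\cite{deboor} for band matrices.

The second group studies sublinear cost. The solvers in~\cite{akp,feng,kwok}
assume diagonal dominance. Andoni, Krauthgamer and Pogrow~\cite{akp}, whose error
scale $\epsilon\norm{\vx}$ we use, also show that a bounded \emph{spectral}
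condition number does not give a cost independent of $n$. Ozdaglar, Shah and
Yu~\cite{osy} obtain the weaker error $\epsilon\norm{\vx}_2$ when
$\norm{\mH}_2<1$, and Montanaro and Shao~\cite{ms} prove lower bounds for
functions of sparse matrices of bounded spectral norm. Combining a deterministic
local solve with sampling is a known technique; see~\cite{kwok} and its references.
The closest result to Theorem~\ref{the_rate} is due to Weare and Webber~\cite{ww}.
Their main bound assumes a norm contraction and is expressed through $\mH^+$, and
for PageRank it gives an exponent of the same form as ours. We need sparse rows
and columns but no contraction, and we prove a matching lower bound. We know of no
earlier result like Theorem~\ref{the_neumann}.

\section{Local Markov Random Walk}
\label{sec_walk}
This section defines a walk whose steps come from linear combinations of
equations, and computes its mean and variance. Matrices and vectors are bold, and
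$\ve_i$ is the $i$th standard basis vector. The letters $\vy,\vr,\vg$ denote row
vectors, so that $\norm{\vy\mM}_1\le\norm{\vy}_1\norm{\mM}$.

\subsection{Stencil Transitions}
Fix $0<\theta<1$. A \emph{$\theta$-stencil} at state $i$ is a row vector $\vy$ with
\[
\norm{\ve_i^T-\vy\mA}_1\le\theta .
\]
Suppose that one stencil is assigned to each state, and let $\mM$ have these
stencils as its rows. With $\mR=\mI-\mM\mA$ and $\vc=\mM\vb$ we have
\begin{equation}\label{equ_fixed}
\vx=\mR\vx+\vc,\qquad\norm{\mR}\le\theta .
\end{equation}

For $\vh\neq0$, the walk starts at $k_0=i$ with probability $|h_i|/\norm{\vh}_1$,
with weight $W_0=\norm{\vh}_1\sign h_i$. From $k_\ell=i$ it moves to
$k_{\ell+1}=j$ with probability $|R_{i,j}|$, and then
$W_{\ell+1}=W_\ell\sign R_{i,j}$. With the remaining probability it stops, and all
later weights are zero. The estimator is
\begin{equation}\label{equ_Z}
Z=\sum_{\ell\ge0}W_\ell\,c_{k_\ell}.
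\end{equation}
Only the stencils at visited states have to be computed.

For comparison, one period of the $m$-way walk in~\cite{wu} moves from $i$ to $j$
with probability proportional to $((\mH^+)^m)_{i,j}$. The choice
$\mM=\mI+\mH+\dots+\mH^{m-1}$ gives $|(\mH^m)_{i,j}|$ instead, so paths of
opposite sign cancel before we sample. General stencils allow still more
cancellation.

\subsection{Convergence Analysis}
\begin{theorem}\label{the_var}
The walk visits at most $1/(1-\theta)$ states in expectation, and
\[
\E[Z]=\langle\vh,\vx\rangle,\qquad
\Var[Z]\le\frac{\norm{\vh}_1^2\norm{\vx}^2}{1-\theta}.
\]
\end{theorem}

\begin{proof}
We have $\Pr(W_\ell\ne0)\le\theta^\ell$, which proves the first claim.
Substituting $\vc=\vx-\mR\vx$ into~\eqref{equ_Z} gives
\[
Z=W_0x_{k_0}+\sum_{\ell\ge0}
\big(W_{\ell+1}x_{k_{\ell+1}}-W_\ell(\mR\vx)_{k_\ell}\big).
\]
The first term has mean $\langle\vh,\vx\rangle$ and second moment at most
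$\norm{\vh}_1^2\norm{\vx}^2$. Given the walk up to time $\ell$, the mean of
$W_{\ell+1}x_{k_{\ell+1}}$ is $W_\ell(\mR\vx)_{k_\ell}$. So the summands are
martingale differences, with second moments at most
$\theta^{\ell+1}\norm{\vh}_1^2\norm{\vx}^2$. The series converges in mean square
and the variances add.
\end{proof}

\section{Local Monte Carlo Method}
\label{sec_method}
We first show that every nonsingular system has stencils of small radius. We then
use them to reach the best possible rate of convergence.

\subsection{Computing the Stencils}
Fix a state $i$, and set $E_0=\emptyset$ and $U_0=\{i\}$. For $t\ge1$, let $E_t$
be the set of equations that contain an unknown in $U_{t-1}$. Let $U_t$ consist of
$i$ and the unknowns that occur in $E_t$. Both sequences are increasing.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Algorithm 1: Compute a stencil at state $i$.} For $t=1,2,\dots$:
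\begin{enumerate}
\item Query the columns in $U_{t-1}$ and the rows in $E_t$ that have not been read.
\item Minimize $\norm{\ve_i^T-\vy\mA}_1$ over $\vy$ supported on $E_t$ (a linear
program, with ties broken by a fixed rule).
\item If the minimum is at most $\theta$, return $\vy$. Otherwise, if
$E_t=E_{t-1}$, report failure.
\end{enumerate}
\end{minipage}}
\end{center}

The next lemma shows that a truncated row of $\mA^{-1}$ is a good candidate for
this linear program.

\begin{lemma}\label{lem_decay}
Let $\kappa(\mA)\le\kappa$ and $\vg=\ve_i^T\mA^{-1}$. Let $\vg_t$ agree with $\vg$
on $E_t$ and vanish elsewhere. Define
\[
\phi_t=\norm{\ve_i^T-\vg_t\mA}_1,\qquad
\psi_t=\sum_{j\notin E_t}|g_j|\,\norm{\ve_j^T\mA}_1 .
\]
Then $\sum_{t\ge1}\phi_t\le(\kappa-1)/2$ and $\psi_t\le\kappa q^t$.
\end{lemma}

\begin{proof}
Put $\vr_t=\ve_i^T-\vg_t\mA=(\vg-\vg_t)\mA$. The first expression shows that
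$\vr_t$ is supported on $U_t$. The second shows that $\vr_{t+1}$ vanishes on
$U_t$, because no equation outside $E_{t+1}$ contains an unknown in $U_t$. Hence
\begin{equation}\label{equ_flux}
\phi_t+\phi_{t+1}=\norm{\vr_t-\vr_{t+1}}_1
=\norm{(\vg_{t+1}-\vg_t)\mA}_1\le\psi_t-\psi_{t+1}.
\end{equation}
Also $\vg-\vg_t=\vr_t\mA^{-1}$, so
$\psi_t\le\norm{\vr_t^+(\mA^{-1})^+\mA^+}_1\le\kappa\phi_t$. Since $\phi_0=1$,
summing~\eqref{equ_flux} gives $1+2\sum_{t\ge1}\phi_t\le\psi_0\le\kappa$.
Multiplying~\eqref{equ_flux} by $\kappa$ gives
$\psi_t+\psi_{t+1}\le\kappa(\psi_t-\psi_{t+1})$, that is, $\psi_{t+1}\le q\psi_t$.
\end{proof}

\begin{theorem}\label{the_main}
Algorithm 1 returns a stencil at every state if and only if $\mI-\mH$ is
nonsingular. In that case the estimator~\eqref{equ_Z} satisfies
Theorem~\ref{the_var}. For a system in $\mathcal{S}(\Delta,\kappa)$, each stencil
is found by round $m=\lceil\kappa/(2\theta)\rceil$, with at most
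$2|E_m|\le6D^m$ queries.
\end{theorem}

\begin{proof}
If every state has a stencil, then $\norm{\mI-\mM\mA}<1$, so $\mA$ is nonsingular.
Conversely, let $\kappa(\mA)\le\kappa$. Lemma~\ref{lem_decay} gives
$\phi_1+\dots+\phi_m<m\theta$, so some $\vg_t$ with $t\le m$ is a
$\theta$-stencil. The algorithm cannot fail earlier, because once $E_t=E_{t-1}$
all later linear programs are the same.

The columns in $U_{m-1}$ are linearly independent and supported on $E_m$. Thus
$|U_{m-1}|\le|E_m|$, and there are at most $2|E_m|$ queries. Join two equations
when they share an unknown. In this graph $E_1$ is a clique, so $E_t$ lies within
distance $t$ of any member of $E_1$. Therefore
$|E_t|\le1+\Delta(1+D+\dots+D^{t-1})\le3D^t$.
\end{proof}

Taking $\theta=1/2$ gives the first result in the introduction.

As an example, let $\mA=\mI+a(\mS-\mS^T)$, where $a>0$, $\mS$ is the cyclic shift,
and $4$ divides $n$. This is an implicit centered step for advection. Here
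$\rho(\mH)=\rho(\mH^+)=2a$, so for $a\ge1/2$ even the Neumann series diverges.
Write $a=\lambda/(1-\lambda^2)$ with $0<\lambda<1$. On the infinite line, the
entries of a row of the inverse have absolute values
$\lambda^{|k|}(1-\lambda^2)/(1+\lambda^2)$, with sum
$(1+\lambda)^2/(1+\lambda^2)\le2$. Periodizing gives $\norm{\mA^{-1}}\le2$, so
$\kappa(\mA)\le2+4a$. Since $|E_t|\le4t$, our walk makes $O(1+a)$ expected queries
for every $a$ and $n$.

\subsection{Random Walk Error Analysis}
The walk stops by itself, so there is no truncation error, and averaging
$O(\epsilon^{-2})$ walks gives accuracy $\epsilon$. We can do better by computing
the nearby part of $\ve_i^T\mA^{-1}$ and sampling only the remainder.

\begin{theorem}\label{the_rate}
Fix $\Delta\ge3$ and $\kappa>1$, and let $\alpha=2\ln D/\ln(D/q^2)$. Then
$Q(\mathcal{S}(\Delta,\kappa),\epsilon)=\Theta(\epsilon^{-\alpha})$ as
$\epsilon\to0$. The upper bound is attained by an unbiased estimator that also
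uses $O(\epsilon^{-\alpha})$ expected arithmetic operations and table lookups.
\end{theorem}

\begin{proof}
Scale each equation, when it is read, so that its row has unit $1$-norm. This
changes neither $\vx$ nor $\kappa(\mA)$. Now $\norm{\mA}=1$,
$\norm{\mA^{-1}}\le\kappa$ and $\psi_t=\norm{\vg-\vg_t}_1$. Take
$\theta=q/(2\kappa)$. By Theorem~\ref{the_main}, any row of $\mM$ has $O(1)$
nonzeros and can be computed in $O(1)$ operations. Rows of $\mA$ also have $O(1)$
nonzeros, since $|U_1|\le|E_2|$ at every state. Moreover
$\norm{\mI-\mA\mM}=\norm{\mA\mR\mA^{-1}}\le q/2$.

Let $\Pi_t$ set the entries outside $E_t$ to zero, and compute
\[
\vy_0=0,\qquad
\vy_t=\Pi_t\big(\vy_{t-1}+(\ve_i^T-\vy_{t-1}\mA)\mM\big),\quad t=1,\dots,k .
\]
Step $t$ costs $O(D^t)$. Since
$\vg-\vy_t=(\vg-\vg_t)+\Pi_t\big((\vg-\vy_{t-1})(\mI-\mA\mM)\big)$,
Lemma~\ref{lem_decay} and induction give $\norm{\vg-\vy_t}_1\le2\kappa q^t$.

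The vector $\vh^T=\ve_i^T-\vy_k\mA$ has $O(D^k)$ nonzeros, and it satisfies
$\norm{\vh}_1\le2\kappa q^k$ and $x_i=\vy_k\vb+\langle\vh,\vx\rangle$. Estimate
the last term by the mean of $D^k$ walks, drawing the initial states from an alias
table. The total expected cost is $O(D^k)$. By Theorem~\ref{the_var}, the estimate
is unbiased with variance at most $8\kappa^2(q^2/D)^k\norm{\vx}^2$. The least $k$
with $8\kappa^2(q^2/D)^k\le\epsilon^2$ has $D^k=O(\epsilon^{-\alpha})$.

For the lower bound we use the classical averaging argument of Bakhvalov. On the
complete $D$-ary tree of depth $k$, let $H_{u,v}=q/D$ when $v$ is a child of $u$.
Let $\vb$ have independent uniform signs at the leaves and vanish elsewhere. Each
equation meets at most $D+1$ others, $\kappa(\mA)\le(1+q)/(1-q)=\kappa$, and
$\norm{\vx}=1$. The solution at the root is $(q/D)^k$ times the sum of the signs.
Given everything an algorithm has seen, the unread signs are still independent and
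uniform. So with at most $D^k/2$ expected queries, the mean square error averaged
over $\vb$ is at least $(q/D)^{2k}D^k/2=(q^2/D)^k/2$. The largest $k$ for which
this exceeds $\epsilon^2$ has $D^k=\Omega(\epsilon^{-\alpha})$.
\end{proof}

\section{Algorithm Efficiency}
\label{sec_cost}
We now ask how the cost depends on the conditioning. The regime of~\cite{wu} is the
benchmark. There one can use branching as in~\cite{medvedev}: a signed particle at
$i$ scores $b_i$ and has a Poisson number of children at each $j$, with mean
$|H_{i,j}|$. If $\norm{(\mH^+)^k}\le Ce^{-k/\tau}$, the expected number of
particles is at most $C(\tau+1)$. The martingale argument of Theorem~\ref{the_var}
bounds the variance by $C(\tau+1)\norm{\vx}^2$, so
$O(C^2(\tau+1)^2/\epsilon^2)$ queries suffice. We show that the cost is
exponential for general nonsingular systems, and of intermediate growth when only
the powers of $\mH$ decay.

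\subsection{General Nonsingular Systems}
\begin{theorem}\label{the_kappa}
For $\Delta\ge4$, $\kappa\ge5$ and $0<\epsilon\le1/4$,
\[
\tfrac1{13}\lfloor\Delta/2\rfloor^{\lfloor(\kappa-1)/4\rfloor}
\le Q(\mathcal{S}(\Delta,\kappa),\epsilon)
\le12(\kappa+1)^2D^{(\kappa+3)/2}\epsilon^{-2}.
\]
\end{theorem}

\begin{proof}
For the upper bound, take $\theta=\kappa/(\kappa+1)$ in Theorem~\ref{the_main} and
average $\lceil(\kappa+1)/\epsilon^2\rceil$ walks.

For the lower bound, let $p=\lfloor\Delta/2\rfloor$ and
$k=\lfloor(\kappa-1)/4\rfloor$. Put an unknown at each vertex of the complete
$p$-ary tree of depth $k$, with an equation $x_u-x_v=0$ for each edge. Add the
equation $x_w=\xi$, where $w$ is a uniform leaf and $\xi$ is a uniform sign. Pad
with new unknowns and equations $x_j=0$, and list all $n$ equations in random
order. Each equation meets at most $2p$ others. Each tree unknown is a signed sum
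of the equations on its path to $w$ and the equation for $x_w$, so
$\kappa(\mA)\le4k+1$. The solution at the root is $\xi$, and $\norm{\vx}=1$.

Take an algorithm with at most $Q_0$ expected queries and stop it if it would
exceed $8Q_0$. By the inequalities of Markov and Chebyshev, it finds $\xi$ with
probability at least $13/16$. Compare its run with the run on the input in which
$x_w=\xi$ is replaced by $0=0$. The latter run is independent of $(w,\xi)$. The
two agree until the algorithm queries $w$ or the position of the replaced equation.
The first event has probability at most $8Q_0/p^k$. The second has probability
tending to zero as $n\to\infty$, because a query reveals the positions of at most
$p+2$ equations. Hence $13/16\le1/2+4Q_0/p^k$.
\end{proof}

\subsection{Systems with a Convergent Neumann Series}
Let $\mathcal{P}(d,C,\tau)$ be the class of systems in which $\mH$ has at most $d$
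nonzeros in each row and column and $\norm{\mH^k}\le Ce^{-k/\tau}$ for all
$k\ge0$.

\begin{theorem}\label{the_neumann}
Fix $d\ge2$ and $C>1$, and put $\Lambda(u)=\sqrt{2\tau\ln d\,\ln C\,\ln u}$. If
$0<\epsilon\le1/(16C)$ and $\tau/\ln(1/\epsilon)\to\infty$, then
\[
(1-o(1))\,\Lambda\Big(\frac1{8C\epsilon}\Big)
\le\ln Q(\mathcal{P}(d,C,\tau),\epsilon)
\le(1+o(1))\,\Lambda\Big(\frac{2C}{\epsilon}\Big).
\]
In particular, $Q=\exp(\Theta(\sqrt\tau))$ for fixed $\epsilon$, and
$\ln Q\sim\Lambda(1/\epsilon)$ if also $\epsilon\to0$.
\end{theorem}

The optimal method is again multi-way, in that each generation of particles has
its own transition matrix. Early generations are small and can afford long steps,
while later ones are large and take short steps. Each step is sampled by meeting
in the middle.

\begin{proof}[Proof of the upper bound]
Set
\[
J=\Big\lceil\sqrt{\frac{\tau\ln(2C/\epsilon)\ln d}{2\ln C}}\,\Big\rceil,\qquad
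\ell_j=\Big\lceil\frac{2(J-j)\ln C}{\ln d}\Big\rceil,\qquad
T_j=2(\ell_j+\dots+\ell_{J-1}),
\]
with $T_J=0$. Let $\vv^{(j)}=\sum_{k<T_j}\mH^k\vb=\vx-\mH^{T_j}\vx$. Since
$T_0\ge2J^2\ln C/\ln d\ge\tau\ln(2C/\epsilon)$, we have
$\norm{\vv^{(0)}-\vx}\le\epsilon\norm{\vx}/2$. In generation $j<J$, write
$\mB=\mH^{\ell_j}$ and $\vc=\sum_{k<\ell_j}\mH^k\vb=\vx-\mB\vx$. Then
\begin{equation}\label{equ_gen}
\vv^{(j)}=\vc+\mB\vc+\mB^2\vv^{(j+1)},\qquad
\norm{\vc},\ \norm{\vv^{(j+1)}}\le(1+C)\norm{\vx}.
\end{equation}
One row of $\mB$ together with the corresponding entry of $\vc$ takes at most
$d^{\ell_j}$ queries, and so does one column of $\mB$.

A \emph{half-step} from $u$ goes to $z$ with probability $|B_{u,z}|/C$, and
otherwise fails. A \emph{trial} from $u$ takes two half-steps. If it arrives at
$z$, it computes column $z$ of $\mB$ and accepts with probability
$|(\mB^2)_{u,z}|/(\mB^+\mB^+)_{u,z}$. Row $u$ and column $z$ determine this ratio
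and the sign of $(\mB^2)_{u,z}$. Thus a trial accepts $z$ with probability
$|(\mB^2)_{u,z}|/C^2$.

Start with one particle of weight $1$ at $i$. A particle of generation $j<J$, at
$u$ and with weight $W$, does two independent things.
\begin{enumerate}
\item It takes a half-step to some $z$ and scores
$W(c_u+C\sign(B_{u,z})c_z)$. If the half-step fails, it scores $Wc_u$.
\item It runs a Poisson number of trials with mean $C^3$. Each accepted $z$
becomes a child with weight $W\sign((\mB^2)_{u,z})/C$.
\end{enumerate}
The numbers of children at the different $z$ are independent Poisson variables
with means $C|(\mB^2)_{u,z}|$. So generation $j$ has at most $C^{2j}$ particles in
expectation, all with $|W|=C^{-j}$.

Add the scores of the generations before $j$ to the sum of $Wv^{(j)}_u$ over
generation $j$. By~\eqref{equ_gen}, this is a martingale in $j$ that starts at
$v^{(0)}_i$ and ends at the total score. One particle contributes conditional
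variance at most $W^2(C^2+1)(1+C)^2\norm{\vx}^2$. So the total score has variance
at most $J(1+C)^4\norm{\vx}^2$. Its expected cost is
$O(\sum_jC^{2j}d^{\ell_j})=O(JC^{2J})$. Averaging $O(J/\epsilon^2)$ copies gives
\[
\ln Q\le2J\ln C+2\ln(J/\epsilon)+O(1)=(1+o(1))\Lambda(2C/\epsilon).\qedhere
\]
\end{proof}

\subsection{The Matching Lower Bound}
We build a matrix in which cancellation keeps all powers bounded, but can be seen
only by finding a long cycle. Hiding cycles behind a random matching is familiar
from the glued trees of~\cite{childs}. The loss of information along noisy edges
is that of broadcasting on trees~\cite{ekps}, and the fact that conditioning
cannot increase correlations on a tree appears in~\cite{bkmp}. We prove the
versions we need.

Fix $\beta\in(1/C,1)$ and let $\delta=\min\{1/2,\ln(C\beta)\}$. For a large
integer $J$, let $w$ be the least even integer with $d^w\ge J^5$. For $0\le j<J$,
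set
\[
L_j=w+2\Big\lceil\frac{2(J-j)\ln(1/\beta)}{\ln d}\Big\rceil,\qquad N_j=d^{L_j}.
\]
Then $\sqrt{N_j}$ is an integer, and
\begin{equation}\label{equ_sizes}
\sqrt{N_j}\ge\beta^{-2(J-j)},\qquad
T:=\sum_{j<J}(L_j+1+w)=(2+o(1))\frac{J^2\ln(1/\beta)}{\ln d}.
\end{equation}

A \emph{gadget} of level $j<J$ is a layered directed graph whose layers are copies
of $\mathbb{Z}_d^{L_j}$. A \emph{mixing step} in coordinate $t$ joins each point
to the $d$ points of the next layer that agree with it outside coordinate $t$, by
edges of weight $1/d$. The gadget consists, in order, of
\begin{enumerate}
\item mixing steps in coordinates $1,\dots,L_j$;
\item a uniformly random perfect matching to the next layer, whose edges are
called \emph{links} and have independent weights $\sigma\in\{\pm1\}$ of mean
$\beta$;
\item mixing steps in coordinates $1,\dots,w$, with the weights of the last step
multiplied by $1/\beta$.
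\end{enumerate}
Its \emph{root} is the point $0$ of the first layer, and its \emph{outputs} are
the points of the last layer. A gadget of level $J$ is a single vertex, called a
\emph{terminal}.

Start from one gadget of level $0$, with root $o$. Identify each output of each
gadget of level $j<J$ with the root of its own independent gadget of level $j+1$.
Let $\mK$ be the weighted adjacency matrix of the resulting graph. Give every
vertex an independent uniform \emph{spin} $s_v\in\{\pm1\}$, and set
\[
H_{u,v}=e^{-1/\tau}s_us_vK_{u,v},\qquad
b_v=\begin{cases}s_v&\text{if $v$ is a terminal,}\\0&\text{otherwise.}\end{cases}
\]
Finally, pad with isolated vertices up to a large dimension $n$. Give $o$ the
index $1$ and assign the other indices at random.

\begin{lemma}\label{lem_valid}
With probability $1-o(1)$ as $J\to\infty$, this system lies in
$\mathcal{P}(d,C,\tau)$ and satisfies $\norm{\vx}\le C$ and
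$s_ox_o\ge e^{-T/\tau}/2$.
\end{lemma}

\begin{proof}
The sparsity holds by construction. In a gadget of level $j$, the total weight of
the paths from the root to a given output is $\mu/(\beta N_j)$, where $\mu$ is an
average of $d^w$ link weights. By Hoeffding's inequality,
\[
\Pr(|\mu/\beta-1|>\delta/J)\le2\exp(-\beta^2\delta^2J^3/2).
\]
There are at most $Jd^T=\exp(O(J^2))$ outputs in all. So with probability
$1-o(1)$, all of them have $|\mu/\beta-1|\le\delta/J$. Assume this.

Follow the vector $\ve_u^T\mK^k$ through the gadget in which it starts. Its
$1$-norm is at most $1$ before it reaches the outputs. At the outputs the norm is
at most $1/\beta$, and it is at most $1+\delta/J$ if $u$ is the root. Every output
is a root of the next level, so
$\norm{\mK^k}\le\beta^{-1}(1+\delta/J)^J\le C$ for all $k$. The spins do not
affect the norm, and hence $\norm{\mH^k}\le Ce^{-k/\tau}$.

The graph is layered, so each $x_u$ equals $(\mH^k\vb)_u$ for a single $k$. This
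gives $\norm{\vx}\le C$. It also gives
$s_ox_o=e^{-T/\tau}\sum_v(\mK^k)_{o,v}$ with $k=T$, and this sum is at least
$(1-\delta/J)^J\ge1/2$.
\end{proof}

A \emph{$Q$-explorer} is an algorithm that makes at most $Q$ queries, each at $o$
or at a vertex seen in an earlier answer. We split a query into the exposure of
its at most $2d$ new edges, one at a time, followed by the reading of $b_v$. Edges
are taken in a fixed order, by direction and coordinate increment. The explored
graph is always connected. Gadgets meet only at cut vertices, so every cycle lies
in one gadget. Call a gadget \emph{broken} once the explored graph has a cycle
through one of its links.

\begin{lemma}\label{lem_cycles}
A $Q$-explorer breaks at most $4dQ/\sqrt{N_j}$ gadgets of level $j<J$ in
expectation.
\end{lemma}

\begin{proof}
Fix a gadget $G$ of level $j$, with matching $\pi$, and write $N=N_j$. Delete the
links from the explored part of $G$ and call the components \emph{pieces}. The
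gadget breaks when an exposed edge first joins two existing pieces. Until then,
each exposed link starts a new piece. Name a vertex by its piece, its layer, and
its displacement in $\mathbb{Z}_d^{L_j}$ from the first vertex of the piece.
Mixing steps commute with translations, so the names of the mixing neighbors of a
vertex are determined by its own name.

Assign indices to vertices only when they are first seen. Do the same for the
spins and link weights in $G$ and for the descendants attached to its outputs.
This produces the correct distribution for every value of $\pi$. Let $\omega$
consist of these draws, the rest of the instance, and the explorer's coins; it is
independent of $\pi$. Given $\omega$, run the explorer as if different names always
denoted different vertices. This fictitious run exposes some number $m=m(\omega)$
of edges of $G$. The true run agrees with it until $G$ breaks.

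Now draw $\pi$ as it is needed. Propose an independent uniform position for the
first vertex of each new piece, and redraw if that vertex is already matched. A
matched vertex has already been seen. So $G$ can break within its first $k\le m$
exposures only if two of the first $k+1$ names, from different pieces, receive the
same proposed position. Each pair does so with probability at most $1/N$. Given
$\omega$, the probability of breaking within $k$ exposures is therefore at most
$k(k+1)/(2N)$.

Put $k=\min\{m,\sqrt N\}$. Given $\omega$, the gadget breaks with probability at
most $\min\{1,m^2/N\}\le k/\sqrt N$. The true run exposes at least $k$ of its
edges with probability at least $1-k(k-1)/(2N)\ge1/2$. Averaging over $\omega$,
\[
\Pr(G\text{ breaks})\le\frac2{\sqrt N}\,\E[\text{number of exposed edges of }G].
\]
Sum over $G$, and use that at most $2dQ$ edges are exposed in all.
\end{proof}

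The explorer may break many of the small gadgets at deep levels. The next lemma
shows that each of them says little about the spin at $o$.

\begin{lemma}\label{lem_info}
If a $Q$-explorer outputs $\hat s\in\{\pm1\}$, then
$(\E[\hat s s_o])^2\le(4dJ+1)Q\beta^{2J}$.
\end{lemma}

\begin{proof}
Consider an observer who knows the unsigned graph, the indices and the explorer's
coins. The observer sees the sign $Y_{u,v}=s_us_v\sigma_{u,v}$ of each exposed
edge, where $\sigma_{u,v}=1$ on mixing edges. Just before a gadget breaks, or $b$
is first read at a terminal, we \emph{open} that gadget, unless it lies below an
opened one. Opening shows the observer all spins and edge signs in the gadget and
its descendants. The observer can tell in advance whether the next event is an
opening, and of which gadget. Let $X$ be the conditional expectation of $s_o$ given
the observer's information. It is a martingale that starts at $0$.

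Only openings change $X$. Indeed, an edge in an opened part is already known. The
sign of an edge within one piece is a product of known signs. Any other exposed
edge leads to a new vertex, whose spin makes the sign independent of $s_o$ and of
the past.

Suppose that a gadget of level $j$ with root $v$ is about to be opened. Each
observation was chosen as a function of earlier ones. By Bayes' rule, the current
law of the spins is therefore proportional to
\begin{equation}\label{equ_posterior}
\prod_{\text{known links}}(1+\beta Y_{u,u'}s_us_{u'})
\prod_{\text{known mixing edges}}(1+Y_{u,u'}s_us_{u'}),
\end{equation}
with the revealed spins fixed. The vertex $v$ separates the part being opened from
the rest of the graph. So the new value of $X$ is $\E[s_o\mid s_v]$, computed
under~\eqref{equ_posterior}.

None of the $j$ ancestors of the gadget is broken. Thus an explored path from $o$
to $v$ crosses $j$ links $(u_1,u_1'),\dots,(u_j,u_j')$ that are bridges of the
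known graph. Under~\eqref{equ_posterior}, the sequence
$s_o,s_{u_1},s_{u_1'},\dots,s_{u_j},s_{u_j'},s_v$ is a Markov chain. If one of
these spins is deterministic, then $X$ does not change. Otherwise the correlation
coefficients multiply along the chain, because every function of a sign is affine.

At a bridge, the joint probabilities of the two spins have the form
$p_{s,s'}=F(s)F'(s')(1\pm\beta ss')$. Put $P=\sqrt{p_{++}p_{--}}$ and
$P'=\sqrt{p_{+-}p_{-+}}$. The correlation is $P^2-P'^2$ divided by the square root
of the product of the four marginal probabilities. By Cauchy--Schwarz, the two
marginal probabilities of either spin have product at least $(P+P')^2$. So the
absolute correlation is at most $|P-P'|/(P+P')=\beta$. It follows that $s_o$ and
$s_v$ have absolute correlation at most $\beta^j$, and the increment of $X$ has
conditional variance at most $\beta^{2j}$.

At most $Q$ terminals are opened. By Lemma~\ref{lem_cycles}
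and~\eqref{equ_sizes}, the final value of $X$ satisfies
\[
\E[X^2]\le\sum_{j<J}\beta^{2j}\frac{4dQ}{\sqrt{N_j}}+Q\beta^{2J}
\le(4dJ+1)Q\beta^{2J}.
\]
The observer knows $\hat s$, so $|\E[\hat s s_o]|=|\E[\hat sX]|\le\sqrt{\E[X^2]}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{the_neumann}]
Take the largest $J$ with $T\le\tau\ln(1/(8C\epsilon))$; it tends to infinity. On
the event of Lemma~\ref{lem_valid} we have
$s_ox_o\ge4C\epsilon\ge4\epsilon\norm{\vx}$. So an algorithm with accuracy
$\epsilon$ returns a number of sign $s_o$ with probability at least $15/16-o(1)$.

Suppose that it makes at most $Q_0$ expected queries on the class. Stopping it if
it would exceed $8Q_0$ queries loses probability at most $1/8$. Next, answer its
queries at unseen indices as if they were isolated vertices. The unseen vertices
have uniformly random unused indices, so this changes the run with probability
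tending to zero as $n\to\infty$. For large $J$ and $n$ we obtain an
$8Q_0$-explorer with $\Pr(\hat s=s_o)\ge3/4$.

Lemma~\ref{lem_info} now gives $Q_0\ge\beta^{-2J}/(32(4dJ+1))$.
By~\eqref{equ_sizes} and the choice of $J$,
\[
\ln Q_0\ge(1-o(1))\sqrt{2\tau\ln d\,\ln(1/\beta)\,\ln(1/(8C\epsilon))}.
\]
This holds for every fixed $\beta\in(1/C,1)$, which proves the bound.
\end{proof}

\section{Conclusion}
For sparse systems, a Monte Carlo method needs neither $\rho(\mH^+)<1$ nor a pass
over the matrix. Nonsingularity is enough, with a cost bounded by the sparsity and
the condition number, and the optimal rate of convergence is faster than the Monte
Carlo rate. The stronger hypotheses instead control how the cost grows with the
conditioning. It is polynomial in $\tau$ when the powers of $\mH^+$ decay on the
time scale $\tau$. It is exponential in $\sqrt\tau$, with the constant found here,
when only the powers of $\mH$ do. In general it is exponential in $\kappa$. Two
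questions remain: the constant in the last exponent, which
Theorem~\ref{the_kappa} places between $1/4$ and $1/2$ for large $\Delta$, and the
performance of the method on application matrices, which we have not tested.

\end{document}
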